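# Quasi-sparsity of the Dual Hessian for Distributed MPC with Stable, Input-constrained Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order dual decomposition for Model Predictive Control requires solving linear systems in a dense dual Hessian, which can be arbitrarily ill-conditioned. We consider $M$ Lyapunov stable linear subsystems with $l$ states, horizon $N$, uniformly conditioned stage costs, and constraints on inputs and terminal states only. For couplings that act on the inputs, we prove that the dual Hessian is within a constant factor, in the semidefinite order, of a matrix with $O(N)$ nonzero entries. The constants grow with $l$, but they do not depend on $M$, $N$, the barrier parameter, the dual iterate or the time constants. No fixed bandwidth achieves this. The approximation is generated by input sequences with at most $2^l$ pulses ($4^l$ with general terminal conditions), and the number $2^l$ is optimal. For time-invariant single-input subsystems that share one resource and have free ends and poles in a damping sector, we reduce the Newton system to a graph Laplacian and solve it in a number of arithmetic operations nearly linear in $MN$. The sparsity theorem fails if hard state constraints or Jordan blocks on the unit circle are allowed.

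**Keywords** Distributed MPC · Dual decomposition · Interior-point methods · Spectral sparsification · Finiteness principle

## 1 Introduction

Many large control problems consist of small dynamical systems that compete for a few shared resources. When Model Predictive Control (MPC) is applied to such a problem, pricing the resources splits it into one subproblem per subsystem. A coordinator then has to find the right prices.

In [19], logarithmic barriers are used to make the dual function self-concordant, so that the prices can be updated by Newton's method. The obstacle is the dual Hessian, which is dense. For $M$ subsystems and horizon $N$, forming and factorizing it takes $O(MN^2+N^3)$ operations. A standard centralized Riccati recursion takes $O(M^3N)$.

In [13], Klintberg and Gros show that the dual Hessian decays away from its diagonal when the couplings are non-delayed, and propose to keep only a band of it; see also [14]. Their estimate rests on [7], so the rate depends on local condition numbers, which may deteriorate with the barrier parameter. The estimate is also absolute, and has to be compared with the smallest eigenvalue of the Hessian. In [18] and [22], exponential decay of sensitivities is proved for nonlinear problems under uniform regularity conditions. In [17], an example shows that constraints can destroy this regularity.

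Newton's method needs a *relative* approximation of the Hessian that remains valid along the whole central path. In this paper, we ask whether there is one of size $O(N)$. A band cannot provide it, even for integrators. For stable subsystems with input constraints, we show that a sparse matrix always can, provided that its pattern follows the iterate.

The proof draws on the theory of Whitney extension problems. In [11], following work of Shvartsman, it is proved that the existence of a Lipschitz selection of convex sets in $\mathbb R^l$ can be tested on $2^l$ points at a time. We need a least-squares counterpart on the line, in which the tests add up to the total cost. For scalar interpolation on the line, divided differences play this role [4]. In [9], Sobolev trace norms are approximated by functionals that are sparse only up to auxiliary dense terms, and in [10] it is shown that sparse extension operators need not exist in the plane. Our combination of stopping times, partitions of unity and induction follows the strategy introduced in [8].

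### 1.1 Contributions

We assume Lyapunov stable dynamics, uniformly conditioned stage costs, and no hard state constraints before the final stage. This class is narrower than that of [13]. Nothing is assumed about controllability, active sets or the conditioning of the dual problem.

- For input couplings, the dual Hessian has a constant-factor approximation with $O(N)$ nonzeros, and a $(1+\varepsilon)$-factor approximation with $O(\varepsilon^{-4}N\log^2N)$ nonzeros (Theorem 2). A Newton step then costs $MN+N^2$ operations, up to logarithmic factors (Corollary 2).
- For time-invariant single-input subsystems with free ends, poles in a damping sector and one shared resource, an $\varepsilon$-accurate Newton step costs $O(MN\log^3(MN)\log(1/\varepsilon))$ operations (Theorem 3). The subsystems may all be different and arbitrarily slow.
- The pulse count $2^l$ is optimal. For fully actuated plants, the sparse structure exists exactly when the eigenvalues on the unit circle are semisimple (Section 4).

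The two Newton solvers are randomized. Operation counts refer to exact arithmetic, with matrix decompositions of the size of one stage counted as $O(1)$.

### 1.2 Notations

Norms are Euclidean. We call $X$ a *$\kappa$-approximation* of $Y$ if $Y/\kappa\preceq X\preceq Y$. For quadratic forms, $X\approx Y$ means that each is at most a constant times the other. Unless stated otherwise, constants in $\approx$ and $O(\cdot)$ depend only on the stage dimensions $l,m,r$ and on the numbers $\gamma,\chi,\vartheta$ in Assumptions 1 and 2. The $N\times N$ lower shift matrix is $Z$, and $N\ge2$.

An input sequence has *$s$ pulses* if it is nonzero at no more than $s$ stages. The cone of finite sums $\sum_jv_jv_j^T$ of such sequences is $\mathcal C_s$. This is a block version of the factor width of [2].

## 2 Preliminaries

### 2.1 Problem formulation

Subsystem $k$ has states $x_{k,i}\in\mathbb R^l$, inputs $u_{k,i}\in\mathbb R^m$ and a given initial state. Put $z_{k,i}=(x_{k,i},u_{k,i})$ for $i<N$, and $z_{k,N}=x_{k,N}$. We consider

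$$
\begin{aligned}
\min_z\quad&\sum_{k=1}^M\sum_{i=0}^N\tfrac12z_{k,i}^TH_{k,i}z_{k,i}+c_{k,i}^Tz_{k,i}\\
\text{s.t.}\quad&\sum_{k=1}^MF_{k,i}z_{k,i}=e_i\in\mathbb R^r,\\
&x_{k,i+1}=A_kx_{k,i}+B_{k,i}u_{k,i},\\
&G_{k,i}u_{k,i}\le f_{k,i},\qquad G_{k,N}x_{k,N}\le f_{k,N},
\end{aligned}\tag{1}
$$

where $i=0,\dots,N-1$ in the constraints. The local constraints of each subsystem are assumed strictly feasible. We speak of *input couplings* if $F_{k,i}z_{k,i}$ depends only on $u_{k,i}$.

**Assumption 1** *For every $k$, we have $\|A_k^n\|\le\gamma$ for all $n\ge0$, $\;I\preceq H_{k,i}\preceq\chi I$ for $i<N$, and $H_{k,N}\succeq I$.*

No bounds are imposed on $B_{k,i}$, $F_{k,i}$ or $G_{k,i}$. A subsystem has a *free end* if it has no terminal constraint and $H_{k,N}\preceq\chi I$.

### 2.2 The dual Hessian in condensed form

We dualize the couplings with multipliers $\lambda\in\mathbb R^{rN}$ and replace the inequalities by a logarithmic barrier with parameter $\tau>0$. Eliminating the states leaves a strongly convex local objective $J_k(u_k)$, barrier included. Let $E_k$ map $u_k$ to $(F_{k,i}z_{k,i})_{i<N}$ for zero initial state. Up to an affine term, the dual function is

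$$d(\lambda,\tau)=-\sum_k\min_{u_k}\left\{J_k(u_k)+\lambda^TE_ku_k\right\}.$$

Differentiating the optimality conditions gives

$$W:=\nabla^2d(\lambda,\tau)=\sum_kE_kS_k^{-1}E_k^T,\tag{2}$$

where $S_k$ is the Hessian of $J_k$ at the minimizer. With the index $k$ dropped and $x_0=0$,

$$u^TSu=\sum_{i=0}^Nz_i^TH_iz_i+\sum_{i=0}^{N-1}u_i^TD_iu_i+x_N^TD_Nx_N.\tag{3}$$

Here $D_i=\tau G_i^T\operatorname{diag}(\text{slacks})^{-2}G_i$, and $D_N=0$ for a free end. Both $\lambda$ and $\tau$ enter only through the $D_i$. We therefore treat the $D_i$ as arbitrary positive semidefinite matrices.

Infinite weights are handled by the following observation. For a subspace $\mathcal U$, let $P_{\mathcal U}=\sum\psi\psi^T$, where $\psi$ runs over an $S$-orthonormal basis of $\mathcal U$.

**Lemma 1** *Let $Y\succeq0$ have kernel $\mathcal U$. Then $(S+\omega Y)^{-1}\to P_{\mathcal U}$ as $\omega\to\infty$. If each of these inverses has a $\kappa$-approximation in $\mathcal C_s$, then so has $P_{\mathcal U}$, and its generating vectors lie in $\mathcal U$.*

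*Proof* The limit follows by diagonalizing $S$ and $Y$ simultaneously. The cone $\mathcal C_s$ is closed, since its elements of trace one form a compact set. We may thus pass to a convergent subsequence of approximations. Finally, $vv^T\preceq P_{\mathcal U}$ implies $v\in\mathcal U$. □

## 3 Quasi-sparse structure of the dual Hessian

### 3.1 A finiteness principle for least-squares fitting

We will see that $c^TS^{-1}c$ is comparable to the cost of fitting a slowly varying costate to the data $c$. In this section, we show that such a cost is comparable to a sum of squares of sparse functionals.

We first eliminate a single parameter. The use of expanders for this purpose is known from [15].

**Lemma 2** *There is an absolute constant $C_0$ with the following property. For $h\in\mathbb C^n$, let $V(y)=\min_{\alpha\in\mathbb C}\sum_j|y_j-\alpha h_j|^2$. In $O(n)$ operations one can find at most $C_0n$ linear functionals $\ell_j$, each involving at most two entries of $y$, with $V/C_0\le\sum_j|\ell_j|^2\le V$. They are real if $h$ is real.*

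*Proof* Terms with $h_j=0$ can be kept as they are, so assume there are none. Scale $h$ so that the numbers $a_j=|h_j|^2$ sum to $2n$, and put $\xi_j=y_j/h_j$. Then $V=\min_\alpha\sum_j a_j|\xi_j-\alpha|^2$.

Create $\lfloor a_j\rfloor$ vertices carrying the value $\xi_j$. In total there are more than $n$ and at most $2n$ vertices. Connect them by a graph whose degree and inverse spectral gap are bounded by absolute constants. For example, take the expander of [12] on the next square number of vertices and merge pairs as needed. Assign a different vertex to each index with $a_j<1$, and call its value $\hat\xi_j$. Set

$$Y=\sum_{\text{edges}}|\xi-\xi'|^2+\sum_{a_j<1}a_j|\xi_j-\hat\xi_j|^2 .$$

Inserting the optimal $\alpha$ in each difference and using the degree bound gives $Y\le CV$.

Conversely, let $\alpha$ be the mean over the vertices. The spectral gap gives $\sum_{\text{vertices}}|\xi-\alpha|^2\le CY$. This controls the indices with $a_j\ge1$, because $a_j\le2\lfloor a_j\rfloor$. For the others,

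$$a_j|\xi_j-\alpha|^2\le2a_j|\xi_j-\hat\xi_j|^2+2|\hat\xi_j-\alpha|^2 .$$

Hence $V\le C'Y$, and we rescale $Y$. □

A *fitting problem of dimension $l$* consists of a compact interval $\Omega$ divided into $n$ pieces, with functions $b\in\mathbb C^l$, $w\ge0$ and $y\in\mathbb C$ that are constant on each piece. Each piece is either a *data piece*, where $w=0$, or a *drift piece*, where $w>0$, $b=0$ and $y=0$. A *path* is a function $p$ of class $H^1$ with values in $\mathbb C^l$ that is constant on each data piece.

For a subinterval $I$, define

$$\mathcal E_I(y,p)=\int_I\Big(|y-b^*p|^2+\frac{|p'|^2}{w}\Big)dt,\qquad Q_I(y)=\min_p\mathcal E_I(y,p),\qquad w(I)=\int_Iw\,dt,$$

with $0/0=0$. Thus $Q_I$ is a Hermitian form in the values of $y$ on the data pieces. The function $\mathcal E_I^{1/2}$ is a seminorm in $(y,p)$. By the Cauchy–Schwarz inequality,

$$|p(t)-p(t')|^2\le w(I)\,\mathcal E_I(y,p),\qquad t,t'\in I.\tag{4}$$

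**Proposition 1** *There is an absolute constant $C$ such that every fitting problem of dimension $l$ with $n$ pieces admits at most $C^ln$ linear functionals $\ell_j$, each involving at most $2^l$ values of $y$, with*

$$C^{-l}Q_\Omega(y)\le\sum_j|\ell_j(y)|^2\le Q_\Omega(y)\qquad\text{for all }y .$$

*For fixed $l$, they can be computed in $O(n)$ operations.*

*Proof* We use induction on $l$. For $l=0$, the form $Q_\Omega=\int|y|^2$ is already of the required kind. Let $l\ge1$.

*Step 1: partition.* Define

$$\sigma(I)=w(I)\min\{\mathcal E_I(0,p):\ |p|=1\text{ at the left end of }I\}.$$

For a fixed left end, $\sigma$ is nondecreasing in the right end. It is also continuous, as is seen by extending a minimizer by a constant and bounding it with (4). Moreover, $\sigma(I)=0$ whenever $I$ lies within one piece.

Proceeding from left to right, divide $\Omega$ into intervals $I_1,\dots,I_J$ with $\sigma(I_a)=1/9$ for $a<J$ and $\sigma(I_J)\le1/9$. Each $I_a$ with $a<J$ has a breakpoint in its interior, so $J\le n$.

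Define the windows $K_a=I_a\cup I_{a+1}$ for $a<J$. If $J=1$, the only window is $\Omega$. Together the windows have at most $4n$ pieces.

*Step 2: localization.* We claim that

$$\tfrac12\sum_aQ_{K_a}\le Q_\Omega\le45\sum_aQ_{K_a}.\tag{5}$$

The first inequality follows by restricting a global minimizer. For the second, we may assume $J\ge2$. Let $p_a$ be a minimizer on $K_a$. Take $p=p_1$ on $I_1$ and $p=p_{J-1}$ on $I_J$. On $I=I_a$ with $1<a<J$, take

$$p=(1-\theta)p_{a-1}+\theta p_a,$$

where $\theta$ increases from $0$ to $1$ with $\theta'=w/w(I)$. This defines a path on $\Omega$.

Put $q=p_a-p_{a-1}$ and $\mathcal E=\mathcal E_I(y,p_{a-1})+\mathcal E_I(y,p_a)$. Then $\mathcal E_I(0,q)\le2\mathcal E$. Since $\sigma(I)=1/9$, we have $|q|^2\le9w(I)\mathcal E_I(0,q)$ at the left end. With (4), this gives $\sup_I|q|^2\le16w(I)\mathcal E_I(0,q)$. Therefore

$$\int_I|\theta'q|^2/w\le32\,\mathcal E .$$

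Without the term $\theta'q$ in $p'$, the energy of $p$ on $I$ is at most $\mathcal E$ by pointwise convexity. Hence $\mathcal E_I(y,p)\le(1+\sqrt{32})^2\mathcal E\le45\,\mathcal E$. Summation proves (5).

*Step 3: freezing one coordinate.* Let $K=I\cup I'$ be a window, and let $t_0$ be the common point of its two intervals. If $J=1$, let $I'$ be an end point of $I$.

Let $p^0$ attain the minimum in $\sigma(I)$, with left value $e$. By (4), $|p^0-e|\le1/3$ on $I$. Define $e'$ in the same way on $I'$. Choose a unit vector $\nu$ with $|\nu^*e|\ge1/\sqrt2$ and $|\nu^*e'|\ge1/\sqrt2$. The bisector of $e$ and $e'$ will do, once their phases are aligned.

On $I$, we have $|\nu^*p^0|\ge1/3$. The path $\pi=p^0/(\nu^*p^0)$ therefore satisfies

$$\nu^*\pi=1,\qquad|\pi|\le4,\qquad|\pi'|\le15\,|(p^0)'|,\qquad|b^*\pi|\le3\,|b^*p^0| .$$

It follows that $w(I)\mathcal E_I(0,\pi)\le25$. Define $\pi$ on $I'$ likewise.

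Given a path $p$ on $K$, set $\varphi=\nu^*(p-p(t_0))$. By the product rule and (4),

$$\mathcal E_I(0,\varphi\pi)^{1/2}\le\sup_I|\varphi|\;\mathcal E_I(0,\pi)^{1/2}+4\Big(\int_I\frac{|\varphi'|^2}w\Big)^{1/2}\le9\,\mathcal E_I(y,p)^{1/2},$$

and the same holds on $I'$. Since $\varphi(t_0)=0$, the function $\tilde p=p-\varphi\pi$ is continuous at $t_0$, and is thus a path on $K$. Its coordinate $\nu^*\tilde p$ is constant, and $\mathcal E_K(y,\tilde p)\le100\,\mathcal E_K(y,p)$. Consequently,

$$Q_K(y)\le\min_{\alpha\in\mathbb C}Q_K^\perp(y-\alpha\,b^*\nu)\le100\,Q_K(y),\tag{6}$$

where $Q_K^\perp$ is the fitting cost for paths with values in $\nu^\perp$.

*Step 4: induction.* The form $Q_K^\perp$ belongs to a fitting problem of dimension $l-1$. It is therefore approximated by $\sum_j|\ell_j|^2$, with each $\ell_j$ involving at most $2^{l-1}$ values. The middle term of (6) is then approximated by

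$$\min_\alpha\sum_j|\ell_j(y)-\alpha\,\ell_j(b^*\nu)|^2 .$$

Lemma 2 replaces this by a sum of squares of combinations of two $\ell_j$, each involving at most $2^l$ values of $y$. We sum over the windows, use (5) and rescale. The number of functionals per piece grows by a factor of at most $4C_0$, and the approximation factor by at most $9000C_0$.

*Operation count.* Only Step 1 needs comment. As the right end advances, the minimal energy for given end values is updated by one Schur complement per piece. Within a drift piece, the minimum in $\sigma$ is constant and $w(I)$ is affine. Within a data piece, the minimal energy for a given left value changes by a rank-one form with a linear-fractional coefficient. Each cut point is thus found from an eigenvalue problem of size $l$. □

### 3.2 A sparse approximation of the dual Hessian

We now reduce a stable subsystem to a fitting problem, with constants that do not depend on how close the poles are to the unit circle. We use the Kreiss matrix theorem.

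**Lemma 3** *If $\|A^n\|\le\gamma$ for all $n\ge0$, there are $K=K(l,\gamma)$ and $T\in\mathbb C^{l\times l}$ with $\|T\|,\|T^{-1}\|\le K$ such that $U=TAT^{-1}$ is upper triangular. Its diagonal entries $\mu_j$ satisfy $|\mu_j|\le1$, and $|U_{jj'}|\le K(1-|\mu_j|)$ for $j<j'$.*

*Proof* See [21, Sect. 4.9]. □

The matrix $T$ depends only on $A$ and is computed offline. For a complex input sequence $u$, let $\beta_j\in\mathbb C^N$ collect the $j$th coordinates of the vectors $TB_iu_i$. We will repeatedly use the bound

$$(1-|\mu|)\,\|(I-\mu Z)^{-1}\|\le1,\qquad|\mu|\le1 .\tag{7}$$

**Lemma 4** *Under Assumption 1, a subsystem with a free end satisfies*

$$u^*Su\approx\sum_iu_i^*(I+D_i)u_i+\sum_{j=1}^l|(I-\mu_jZ)^{-1}\beta_j|^2 .\tag{8}$$

*Proof* Let $\hat x_j$ collect the $j$th coordinates of $Tx_1,\dots,Tx_N$, and let $\eta_j=(I-\mu_jZ)^{-1}\beta_j$. The dynamics give

$$\hat x_j-\eta_j=\sum_{j'>j}U_{jj'}(I-\mu_jZ)^{-1}Z\hat x_{j'} .$$

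By Lemma 3 and (7), $|\hat x_j-\eta_j|\le K\sum_{j'>j}|\hat x_{j'}|$. Downward induction on $j$ shows that $\sum|\eta_j|^2\approx\sum|\hat x_j|^2\approx\sum|x_i|^2$. Now use $I\preceq H_i\preceq\chi I$ in (3). □

**Theorem 1** *Under Assumption 1, there is $\kappa=\kappa(l,\gamma,\chi)$ such that, for all $N$ and all $D_i\succeq0$,*

$$\kappa^{-1}S^{-1}\preceq\sum_jv_jv_j^T\preceq S^{-1}$$

*for $O(N)$ input sequences $v_j$ with $4^l$ pulses. For a free end, $2^l$ pulses suffice. The $v_j$ can be computed in $O(N)$ operations.*

*Proof* Consider a free end first. We replace each damped mode by an undamped mode with a fictitious input.

Write $\mu=a\zeta$ with $0\le a\le1$ and $|\zeta|=1$. Let $\eta=(I-\mu Z)^{-1}\beta$. For $g\in\mathbb C^N$, put $\xi=(I-\zeta Z)^{-1}(\beta+(1-a)g)$. Then

$$\tfrac15|\eta|^2\le\min_g\left(|\xi|^2+|g|^2\right)\le2|\eta|^2 .\tag{9}$$

Indeed, $g=-\zeta Z\eta$ gives $\xi=\eta$. For any $g$,

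$$\eta=\xi-(1-a)(I-\mu Z)^{-1}(g+\zeta Z\xi),$$

so that $|\eta|\le2|\xi|+|g|$ by (7).

By (8) and (9), $S\approx\tilde S$, where

$$u^*\tilde Su=\min_{g_1,\dots,g_l}\ \sum_iu_i^*(I+D_i)u_i+\sum_j\left(|\xi_j|^2+|g_j|^2\right).$$

Put $\tilde u_i=((I+D_i)^{1/2}u_i,g_{1,i},\dots,g_{l,i})$, and multiply the $i$th entry of $\xi_j$ by $\zeta_j^{-i}$. The minimized expression becomes $|\tilde u|^2+|\mathcal T\tilde u|^2$, where $(\mathcal T\tilde u)_i=\sum_{t\le i}\tilde B_t\tilde u_t$ for certain matrices $\tilde B_t\in\mathbb C^{l\times(m+l)}$.

Given $c$, let $y_i=((I+D_i)^{-1/2}c_i,0)$. Taking convex conjugates gives

$$c^*\tilde S^{-1}c=y^*(I+\mathcal T^*\mathcal T)^{-1}y=\min_h\left(|y-\mathcal T^*h|^2+|h|^2\right).$$

In the variables $p_i=\sum_{t\ge i}h_t$, this reads

$$c^*\tilde S^{-1}c=\min_p\ \sum_{i=0}^{N-1}|y_i-\tilde B_i^*p_i|^2+\sum_{i=0}^{N-2}|p_{i+1}-p_i|^2+|p_{N-1}|^2 .$$

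This is a fitting problem of dimension $l$ with pieces of unit length. It has $m+l$ data pieces per stage, a drift piece with $w=1$ between consecutive stages, and $l$ final data pieces with datum zero.

Each datum depends on at most one $c_i$. The functionals of Proposition 1 thus have the form $v^*c$, where $v$ has $2^l$ pulses. For real $c$, we have $|v^*c|^2=(c^T\operatorname{Re}v)^2+(c^T\operatorname{Im}v)^2$. After rescaling, this settles the case of a free end.

In general, $S$ is obtained from the Hessian with $H_N=I$ and $D_N=0$ by adding at most $l$ terms $hh^T$. For any $S_0\succ0$,

$$c^T(S_0+hh^T)^{-1}c=\min_\alpha\ (c-\alpha h)^TS_0^{-1}(c-\alpha h)+\alpha^2 .$$

We insert the approximation of $S_0^{-1}$ and apply Lemma 2, treating $\alpha^2$ as a term with datum zero. Each of the $l$ applications at most doubles the number of pulses. □

The factor $\kappa$ can be brought arbitrarily close to one by allowing logarithmically many pulses. The sampling step below is Maurey's empirical method.

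**Proposition 2** *Under Assumption 1, for every $\varepsilon\in(0,1]$ there is $X\in\mathcal C_s$, with $s=O(\varepsilon^{-1}\log N)$, such that $S^{-1}\preceq X\preceq(1+\varepsilon)S^{-1}$.*

*Proof* For a set of stages $J=\{i,\dots,j-1\}$, let $\mathcal U_J$ consist of the inputs supported in $J$ with $x_j=0$. Their trajectories vanish outside $J$, so disjoint sets give $S$-orthogonal subspaces.

Apply Theorem 1 on the horizon $J$ with a terminal weight tending to infinity. By Lemma 1, $P_{\mathcal U_J}$ has a $\kappa$-approximation in $\mathcal C_{4^l}$. So has $S^{-1}$, which is $P_{\mathcal U}$ for the whole space.

Bisect the horizon recursively. If $J$ has halves $J'$ and $J''$, then $\mathcal U_{J'}\oplus\mathcal U_{J''}$ has codimension at most $l$ in $\mathcal U_J$. The subspace of the root has codimension at most $l$ in the whole space. Taking successive orthogonal complements yields an $S$-orthonormal basis, so that $S^{-1}=\sum\psi\psi^T$.

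Basis vectors belonging to single stages have one pulse. Every other $\psi$ belongs to an inner node or to the whole space; let $P_\psi$ be the corresponding matrix $P_{\mathcal U}$. The subspaces on each level are orthogonal, and hence

$$\sum_\psi P_\psi\preceq l\,(\lceil\log_2N\rceil+1)\,S^{-1}.\tag{10}$$

Let $\sum v_jv_j^T$ be the approximation of $P_\psi$. Since $\psi\psi^T\preceq P_\psi\preceq\kappa\sum v_jv_j^T$, we can write $\psi=\sum\alpha_jv_j$ with $|\alpha|^2\le\kappa$. Choose the vector $|\alpha|^2v_j/\alpha_j$ with probability $\alpha_j^2/|\alpha|^2$. It has mean $\psi$ and second moment at most $\kappa P_\psi$.

The average $\hat\psi$ of $q$ independent copies has $q4^l$ pulses, and

$$\psi\psi^T\preceq\mathbb E\,\hat\psi\hat\psi^T\preceq\psi\psi^T+\frac\kappa qP_\psi .$$

Replace each such $\psi\psi^T$ by this expectation. By (10), it suffices to take $q\ge\kappa l(\lceil\log_2N\rceil+1)/\varepsilon$. □

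The dependence on $M$ is removed by spectral sparsification.

**Lemma 5** *Let $Y=\sum_jg_jg_j^T$ with $g_j\in\mathbb R^n$, and let $q\ge2$ be an integer. There are weights $a_j\ge0$, at most $q^2n$ of them nonzero, with $Y\preceq\sum_ja_jg_jg_j^T\preceq\big(\frac{q+1}{q-1}\big)^2Y$.*

*Proof* See [1]. □

**Theorem 2** *Let Assumption 1 hold, and let $M$, $N$, $\lambda$ and $\tau>0$ be arbitrary.*

*(a) The dual Hessian $W$ has a $9\kappa$-approximation $X$ that is a sum of at most $4rN$ terms $(E_kv)(E_kv)^T$. Each $v$ has $4^l$ pulses, or $2^l$ pulses if all ends are free.*

*(b) For $\varepsilon\in(0,1]$, there is a sum $X$ of $O(\varepsilon^{-2}N)$ such terms, with $O(\varepsilon^{-1}\log N)$ pulses each, such that $W\preceq X\preceq(1+\varepsilon)W$.*

*For input couplings, $X$ has $O(N)$ nonzero entries in case (a), and $O(\varepsilon^{-4}N\log^2N)$ in case (b).*

*Proof* For (a), insert Theorem 1 in (2), apply Lemma 5 with $q=2$, and divide by $9$. For (b), use Proposition 2 and Lemma 5, each with ratio at most $1+\varepsilon/3$. For input couplings, an input $v$ with $s$ pulses gives a vector $E_kv$ with at most $rs$ nonzero entries, because the couplings are non-delayed. □

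### 3.3 Convergence and complexity of the Newton method

From now on we assume that $[E_1\ \cdots\ E_M]$ has full row rank, so that $W\succ0$. Let $\delta=(\nabla d^TW^{-1}\nabla d/\tau)^{1/2}$ be the Newton decrement. Since the approximation is relative, the convergence estimate involves no condition number.

**Corollary 1** *Let $X$ be as in Theorem 2(b), and let $\delta<1$. After the step $\Delta\lambda=-X^{-1}\nabla d$, the decrement is at most*

$$\frac{\varepsilon\delta}{1-\delta}+\frac{\delta^2}{(1-\delta)^2}.$$

*Proof* Up to affine maps and terms, $f=d/\tau$ is a sum of conjugates of the self-concordant functions $J_k/\tau$. It is therefore self-concordant [20]. Choose coordinates with $f''(\lambda)=I$. Then $|\Delta\lambda|\le\delta$ and $|f'(\lambda)+\Delta\lambda|\le\varepsilon\delta$. Self-concordance gives

$$(1-t\delta)^2I\preceq f''(\lambda+t\Delta\lambda)\preceq(1-t\delta)^{-2}I,\qquad0\le t\le1 .$$

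Integration yields $|f'(\lambda+\Delta\lambda)|\le\varepsilon\delta+\delta^2/(1-\delta)$. Passing to the local norm at the new point costs a factor of at most $1/(1-\delta)$. □

For computations, a constant factor is enough. Call a step *$\varepsilon$-accurate*, for $\varepsilon\le1/2$, if its relative error in the $W$-norm is at most $\varepsilon$. With a preconditioner $X\approx W$, conjugate gradients produce such a step in $O(\log(1/\varepsilon))$ iterations. A product with $W$ costs $O(MN)$ operations, by (2) and local Riccati recursions.

**Corollary 2** *Under Assumption 1 and with input couplings, an $\varepsilon$-accurate Newton step can be computed with high probability in $O\big((MN+N^2)\operatorname{polylog}(MN)\log(1/\varepsilon)\big)$ operations.*

*Proof* Theorem 1 gives $W\approx\sum_{j=1}^ng_jg_j^T$, with $n=O(MN)$ and $O(1)$ nonzeros in each $g_j$.

By [6, Lemma 4 and Theorem 3], $O(\log n)$ rounds of sampling produce, with high probability, a constant-factor approximation made of $O(N\log n)$ rescaled vectors $g_j$. Each round involves one matrix $Y=VV^T$, where $V$ consists of $O(N\log n)$ rescaled vectors $g_j$. The round must identify the $g_j$ outside the range of $Y$, and estimate $g_j^TY^+g_j=|V^TY^+g_j|^2$ within a constant factor for the others.

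The first task is done by projecting one Gaussian vector onto $\ker Y$. The second is done by a Gaussian sketch with $O(\log n)$ rows. A round therefore needs $O(\log n)$ consistent linear systems in $Y$ and $O(n\log n)$ further operations.

Because $V$ is sparse, conjugate gradients solve each system exactly in at most $rN$ iterations of cost $O(N\log n)$. The final preconditioner is applied in the same way. □

### 3.4 A Laplacian approximation and nearly linear complexity

The term $N^2$ can be removed for fleets of non-resonant single-input subsystems.

**Assumption 2** *We have $m=r=1$, $B_{k,i}=b_k$, and couplings $\sum_kF_ku_{k,i}=e_i$ with scalars $F_k\ne0$. All ends are free. Every eigenvalue $\mu$ of every $A_k$ satisfies $|1-\mu|\le\vartheta(1-|\mu|)$.*

*Remark 1* The sector condition allows integrators and all real poles in $[0,1]$. It also holds for $\mu=e^{hp}$ whenever $|p|\le-\vartheta\operatorname{Re}p$, since $|1-e^{hp}|\le|p|\int_0^he^{t\operatorname{Re}p}dt$. For continuous-time plants with a minimal damping ratio, $\vartheta$ is thus independent of the sampling period $h$.

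Reduction to a Laplacian has been used for finite element matrices in [3]. Our reduction uses the classical Foster realization of an RC impedance, together with the following solver.

**Lemma 6** *For a Laplacian $\mathcal L$ of a connected graph with $n$ edges, one can compute in expected time $O(n\log^3n)$ a Cholesky factorization, with $O(n\log^3n)$ nonzeros in expectation, of a matrix that lies between $\frac12\mathcal L$ and $\frac32\mathcal L$ with high probability.*

*Proof* See [16, Theorem 1.1]. □

**Theorem 3** *Under Assumptions 1 and 2, $W\approx X$, where $X$ is a Schur complement of the grounded Laplacian of an explicit graph with $O(MN)$ edges. For every $\lambda$ and $\tau>0$, an $\varepsilon$-accurate Newton step can be computed with high probability in an expected number of*

$$O\big(MN\log^3(MN)\log(1/\varepsilon)\big)$$

*operations.*

*Proof* Fix a subsystem. In (8), we now have $\beta_j=(Tb)_ju$. Let $\mu$ be an eigenvalue and $a=|\mu|$. Then $|\mu-a|\le(1+\vartheta)(1-a)$. By (7), the matrix

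$$(I-aZ)^{-1}(I-\mu Z)=I+(a-\mu)(I-aZ)^{-1}Z$$

has norm at most $2+\vartheta$. The same holds with $a$ and $\mu$ exchanged. Thus $|(I-\mu Z)^{-1}u|\approx|(I-aZ)^{-1}u|$.

Let $L=(I-Z)(I-Z)^T$. This is the Laplacian of a path grounded at one end:

$$q^TLq=\sum_{i=0}^{N-2}(q_i-q_{i+1})^2+q_{N-1}^2 .$$

The number $|(I-aZ^T)q|$ is at least $(1-a)|q|$, and differs from $|(I-Z^T)q|$ by at most $(1-a)|q|$. Hence $(I-aZ)(I-aZ)^T\approx L+(1-a)^2I$. With $D=\operatorname{diag}(D_i)$, Lemma 4 gives

$$S\approx(I+D)+R(L),\qquad R(t)=1+\sum_{j=1}^l\frac{|(Tb)_j|^2}{t+(1-|\mu_j|)^2}.\tag{11}$$

The function $R$ has $l'\le l$ simple poles, all in $(-\infty,0]$. It tends to $1$ at infinity and decreases on each real interval free of poles. It therefore has $l'$ simple zeros $-\rho_j<0$, and $1/R$ has negative residues there. Partial fractions give

$$\frac1{R(t)}=\alpha_0+\sum_{j=1}^{l'}\alpha_j\frac t{t+\rho_j},\qquad\alpha_j>0\ \ (j\ge1),\qquad\alpha_0=\lim_{t\downarrow0}\frac1{R(t)}\ge0 .$$

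We use two identities, the first for positive definite $Y_1,Y_2$:

$$c^T(Y_1+Y_2)^{-1}c=\min_y\ (c-y)^TY_1^{-1}(c-y)+y^TY_2^{-1}y,$$

$$y^TL(L+\rho I)^{-1}y=\min_q\ |y-q|^2+\rho^{-1}q^TLq .$$

Together with (11), they yield

$$c^TS^{-1}c\approx\min_{y,q_1,\dots,q_{l'}}\ \sum_i\frac{(c_i-y_i)^2}{1+D_i}+\alpha_0|y|^2+\sum_{j=1}^{l'}\alpha_j\Big(|y-q_j|^2+\frac{q_j^TLq_j}{\rho_j}\Big).\tag{12}$$

The minimized expression is a positive definite sum of weighted squares and squared differences. It is thus the energy of a connected grounded network with $O(N)$ edges.

Since $W=\sum_kF_k^2S_k^{-1}$, we scale the $M$ networks by $F_k^2$ and join them along the $N$ nodes $c_i$. This proves the first claim.

The inverse of the Schur complement is the corresponding principal block of the inverse grounded Laplacian. Lemma 6 therefore provides a constant-factor preconditioner for $W$ that costs $O(MN\log^3(MN))$ operations to build and to apply. Conjugate gradients complete the proof. □

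The same networks describe the whole problem, without any barrier.

**Corollary 3** *Under Assumptions 1 and 2, let (1) be feasible. The distance to its solution, in the norm given by the cost Hessian, can be reduced by a factor $\varepsilon$ by solving $O(\log(1/\varepsilon))$ minimum-cost flow problems with $O(MN)$ arcs and separable convex quadratic costs.*

*Proof* Let $S^0$ be the Hessian of the condensed objective of (1). By (11) with $D=0$, it is a $\kappa'$-approximation of a constant multiple $\Gamma$ of $\operatorname{diag}_kR_k(L)$, with $\kappa'=O(1)$. Projected gradient steps in the metric $\Gamma$ therefore contract by the factor $1-1/\kappa'$. Each step minimizes $\frac12u^T\Gamma u$ plus a linear term, subject to the input bounds and the couplings.

By Thomson's principle, $u_k^TR_k(L)u_k$ is the least energy of a flow that enters the $(y,q)$-part of the network (12) with values $u_{k,i}$ at the nodes $y_i$, and leaves at the ground. Rescale this flow by $F_k$. Add a node with supply $e_i$ for each stage. Join it to the node $y_i$ of subsystem $k$ by an arc that carries $F_ku_{k,i}$, with the corresponding bounds and linear cost. This is the required flow problem. □

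Almost-linear-time algorithms for convex flow problems with suitably bounded data are given in [5].

## 4 Examples and limitations

In this section, we show that several features of the results cannot be improved. Throughout, $H_i=I$ and $D_N=0$.

Every choice of the weights $D_i\succeq0$ occurs on a central path. Take $M$ identical subsystems with zero linear costs and initial states, coupled by $\sum_ku_{k,i}=0$. For each vector $g$ of an orthonormal eigenbasis of $D_i$ with eigenvalue $\omega>0$, impose $|g^Tu_i|\le\sqrt{2\tau/\omega}$. By symmetry, $\lambda=0$ and $u=0$ are optimal. The barrier Hessians are the $D_i$, and $W=MS^{-1}$. By Lemma 1, we may also freeze any input directions.

### 4.1 Bands and pulse counts

**Proposition 3** *Consider the integrator $x_{i+1}=x_i+u_i$, and let $1\le n<N$. Suppose that, for all weights, $S^{-1}$ has a $\kappa$-approximation $X$ with $X_{ij}=0$ for $|i-j|\ge n$. Then $\kappa\ge N/(n+2)$.*

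*Proof* Freeze all inputs except $u_0$ and $u_n$, and pass to a limit of the approximations. On these two coordinates,

$$S=\begin{bmatrix}1+N&N-n\\N-n&1+N-n\end{bmatrix}.$$

The form $S^{-1}$ takes the values $(n+2)/\det S$ at $(1,1)$ and $(4N-3n+2)/\det S$ at $(1,-1)$. A form with $X_{0n}=0$ takes equal values at these two vectors. □

A band that guarantees a constant factor must therefore cover a fixed fraction of the horizon.

**Proposition 4** *For free ends, the number $2^l$ in Theorem 1 cannot be lowered, whatever the value of $\kappa$. This holds already for $A=I$ and a scalar input with time-varying $B_i$.*

*Proof* Leave $n=2^l$ inputs free, with input vectors $b_j\in\mathbb R^l$, and let the $j$th be followed by a gap of integer length $w_j\ge1$. The cost is

$$S(u)=|u|^2+\sum_{j=1}^nw_j|b_1u_1+\dots+b_ju_j|^2 .$$

We claim that, for every $K$, there are such data and a vector $\psi\in\{\pm1\}^n$ with

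$$\sum_jb_j\psi_j=0,\qquad S(u)\ge K\,S(\psi)\operatorname{dist}(u,\mathbb R\psi)^2\quad\text{for all }u .\tag{13}$$

This is trivial for $l=0$. Given data for $l$ and $6K$, put $\bar w=\sum w_j$ and place two copies in succession. In both copies, append the coordinate $\theta\psi_j$ to $b_j$. Lengthen the last gap of the first copy by $\bar w$, and that of the second by $\omega$.

The vector $\psi^+=(\psi,-\psi)$ has zero total displacement. For small $\theta>0$, its new cost satisfies $S^+(\psi^+)\le3S(\psi)$, independently of $\omega$.

For a general input $(u,u')$, put $\xi=\sum b_ju_j$. The added middle gap contributes at least $\bar w|\xi|^2$. Using $|\xi|^2+|\xi+\xi'|^2\ge\frac12|\xi'|^2$ on the second copy, we obtain

$$S^+(u,u')\ge\tfrac12\big(S(u)+S(u')\big)+\omega\theta^2(\psi^Tu+\psi^Tu')^2 .$$

Moreover,

$$\operatorname{dist}((u,u'),\mathbb R\psi^+)^2=\operatorname{dist}(u,\mathbb R\psi)^2+\operatorname{dist}(u',\mathbb R\psi)^2+\frac{(\psi^Tu+\psi^Tu')^2}{2n}.$$

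Choosing $\omega\theta^2\ge3KS(\psi)$ proves (13) for $l+1$ and $K$.

Now let $P=S(\psi)S^{-1}$. Then $P\succeq\psi\psi^T$, and (13) gives $c^TPc\le|c|^2/K$ for $c\perp\psi$. Hence $P/\operatorname{tr}P\to\psi\psi^T/n$ as $K\to\infty$. If all these matrices had $\kappa$-approximations in the closed cone $\mathcal C_s$, then $\psi\psi^T$ would belong to it. This forces $s\ge2^l$. □

### 4.2 The role of the assumptions

**Proposition 5** *Fix a real matrix $A$, and let $B_i=I$. The following are equivalent.*

*(a) Every eigenvalue of $A$ on the unit circle is semisimple.*

*(b) There are $s$ and $\kappa$ such that $S^{-1}$ has a $\kappa$-approximation in $\mathcal C_s$ for all $N$ and all weights.*

*Proof* In this proof, constants may depend on $A$.

If (a) holds, split the state into a Lyapunov stable part and a part $x^{\rm u}$ with eigenvalues outside the closed unit disc. Running the second part backwards gives $\sum_i|x_i^{\rm u}|^2\le C(|x_N^{\rm u}|^2+|u|^2)$. Thus $S$ is equivalent to the Hessian of the stable part plus the form $|x_N^{\rm u}|^2$, which has rank at most $l$. Theorem 1 and the last step of its proof give (b).

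If (a) fails, there are independent vectors $v,v'$ and a number $\zeta$ with $|\zeta|=1$, $Av=\zeta v$ and $Av'=\zeta(v'+v)$. If $\zeta$ is real, take $v,v'$ and the scalars $\eta,\nu_t$ below to be real. Put $n=N-1$, and freeze the inputs to the subspace $\mathcal U$ given by

$$u_0=\operatorname{Re}(\eta v'),\qquad u_t=\operatorname{Re}(\zeta^t\nu_tv),\quad1\le t\le n .$$

Then $x_{t+1}=\operatorname{Re}\big(\zeta^t(\eta v'+\xi_tv)\big)$, where $\xi_t=t\eta+\nu_1+\dots+\nu_t$. Hence

$$u^TSu\approx N|\eta|^2+|\xi|^2+|\nu|^2 .$$

Let $\omega=e^{2\pi\mathrm i/n}$ and $\ell_j(u)=\sum_{t=1}^n\nu_t\omega^{jt}$. For $1\le j\le s<n$, insert $\nu_t=\xi_t-\xi_{t-1}-\eta$. The terms with $\eta$ cancel, and summation by parts gives

$$|\ell_j(u)|\le(1+2\pi s/\sqrt n)\,|\xi| .$$

For fixed $s$, these functionals thus have bounded norm on $(\mathcal U,S)$. In contrast, the input with $\eta=1$ and $\nu_t=-1$ has cost $O(n)$ and $\ell_0=-n$. The squared norm of $\ell_0$ is therefore at least $cn$ for some $c>0$.

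Suppose that $u\in\mathcal U$ has $s$ pulses. The polynomial $\prod_{\nu_t\ne0}(1-z\omega^{-t})=1+\sum_{j=1}^sa_jz^j$ vanishes at the corresponding points $\omega^t$. Hence $\ell_0(u)=-\sum_ja_j\ell_j(u)$, and

$$|\ell_0(u)|^2\le4^s\sum_{j=1}^s|\ell_j(u)|^2 .$$

If (b) held, we could sum this over the generators of a $\kappa$-approximation of $P_{\mathcal U}$. This would give $cn/\kappa=O(1)$ as $n\to\infty$, a contradiction. □

*Remark 2* Hard state constraints cannot be admitted in Theorem 1. Consider the nilpotent plant $x^{(1)}_{i+1}=u_i$, $x^{(2)}_{i+1}=u_i-x^{(1)}_i$. Tight bounds on $x_i^{(2)}$ for $i\ge2$ force a constant input. In the limit, $S^{-1}$ is a positive multiple of $\mathbf 1\mathbf 1^T$, which needs $N$ pulses.

*Remark 3* The sector condition cannot be dropped from the first claim of Theorem 3. Let $A$ be the rotation by $2\pi/3$, let $b\ne0$, and leave only the first three inputs free. Since $I+A+A^2=0$, the restricted inverse tends to a positive multiple of $(1,1,1)^T(1,1,1)$ as $N\to\infty$. This matrix is not in $\mathcal C_2$, whereas every Schur complement of a grounded Laplacian is.

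## 5 Conclusions

For Lyapunov stable subsystems with uniformly conditioned stage costs, input constraints and input couplings, the dual Hessian is equivalent to a matrix with $O(N)$ nonzeros. This holds uniformly in the number of subsystems, the dual iterate and the barrier parameter. Under Assumption 2, the Hessian is equivalent to a resistor network, and the Newton step has nearly linear cost.

The constants obtained here are large and grow at least exponentially with $l$, and we have not tested the constructions numerically. Corollary 2 also relies on the finite termination of conjugate gradients in exact arithmetic. We leave open a classification of the pairs $(A,B)$ for which Jordan blocks on the unit circle are harmless.

## References

1. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
2. Boman, E.G., Chen, D., Parekh, O., Toledo, S.: On factor width and symmetric H-matrices. Linear Algebra Appl. **405**, 239–248 (2005)
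3. Boman, E.G., Hendrickson, B., Vavasis, S.: Solving elliptic finite element systems in near-linear time with support preconditioners. SIAM J. Numer. Anal. **46**, 3264–3284 (2008)
4. de Boor, C.: A smooth and local interpolant with "small" k-th derivative. In: Numerical Solutions of Boundary Value Problems for Ordinary Differential Equations. Academic Press (1975)
5. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)
6. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: ITCS (2015). arXiv:1408.5099
7. Demko, S., Moss, W.F., Smith, P.W.: Decay rates for inverses of band matrices. Math. Comp. **43**, 491–499 (1984)
8. Fefferman, C.: A sharp form of Whitney's extension theorem. Ann. of Math. **161**, 509–577 (2005)
9. Fefferman, C., Israel, A., Luli, G.K.: Fitting a Sobolev function to data. arXiv:1411.1786 (2014)
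10. Fefferman, C., Israel, A., Luli, G.K.: The structure of Sobolev extension operators. arXiv:1206.1979 (2012)
11. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28** (2018). arXiv:1801.00325
12. Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. J. Comput. System Sci. **22**, 407–420 (1981)
13. Klintberg, E., Gros, S.: Exploitation of the quasi-structure of the dual Hessian for distributed MPC with non-delayed couplings. Manuscript
14. Klintberg, E., Gros, S.: Numerical structure of the Hessian of the Lagrange dual function for a class of convex problems. SIAM J. Control Optim. **55**, 574–593 (2017)
15. Kyng, R., Lee, Y.T., Peng, R., Sachdeva, S., Spielman, D.A.: Sparsified Cholesky and multigrid solvers for connection Laplacians. In: STOC (2016)
16. Kyng, R., Sachdeva, S.: Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In: FOCS (2016). arXiv:1605.02353
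17. Lin, Y., Hu, Y., Qu, G., Li, T., Wierman, A.: Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312 (2022)
18. Na, S., Anitescu, M.: Exponential decay in the sensitivity analysis of nonlinear dynamic programming. SIAM J. Optim. **30** (2020). arXiv:1912.06734
19. Necoara, I., Suykens, J.: Interior-point Lagrangian decomposition method for separable convex optimization. J. Optim. Theory Appl. **143**, 567–588 (2009)
20. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
21. Richtmyer, R.D., Morton, K.W.: Difference Methods for Initial-Value Problems, 2nd edn. Interscience (1967)
22. Shin, S., Anitescu, M., Zavala, V.M.: Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J. Optim. **32** (2022). arXiv:2101.03067
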